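\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PG}{\mathcal{P}}
\newcommand{\Rank}{\mathsf{Rank}}
\newcommand{\MaxRank}{\mathsf{MaxRank}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\safe}{\mathsf{safe}}
\newcommand{\Pick}{\mathsf{Pick}}
\newcommand{\Fork}{\mathsf{Fork}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\Toll}{\mathsf{Toll}}
\newcommand{\upset}{{\uparrow}}
\newcommand{\downset}{{\downarrow}}

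\title{Optimal Dynamic Coalitions in Games on Graphs with Preferences:\\
Polynomial for Unrestricted Coalitions, EXPTIME-Complete for Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader who recruits a new coalition in every round of a game must honor what it owes to earlier partners. We study this problem in the deterministic games on graphs with preferences of Yilmaz, Kulkarni and Topcu. The leader commits to a strategy, a follower joins a coalition only if it is guaranteed the rank it could secure alone, and all guarantees are worst-case over the actions of non-members. Their synthesis theorem concerns coalitions of at most two players. We remove this restriction and optimize over all history-dependent strategies that the followers accept. First, if coalitions are unrestricted, a memoryless optimal strategy can be computed in time polynomial in the product game $H$, for any number of players. Second, under any bound on coalition size, an optimal strategy can be computed in time $R^{2(N-1)}|H|^{O(1)}$, where $N$ is the number of players and $R$ is the number of follower ranks. Third, we prove unconditionally that the exponent must grow linearly with $N$ for every size bound from $2$ to $N-1$. For pairs, deciding whether a given rank can be enforced is EXPTIME-complete, even if all followers have the same preferences. A two-player example shows that the earlier algorithm can return a strategy that is dominated by one the follower accepts.
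\end{abstract}

\section{Introduction}

When self-interested agents cooperate temporarily, an agent often helps in one round for the sake of an outcome that arrives much later. A warehouse coordinator may ask one robot to clear an aisle and another to carry a pallet. The first robot agrees only if its own delivery will still be completed, and this obligation remains after the coordinator has changed partners. Two questions arise. What is the best outcome that a leader can enforce while meeting all such obligations? And how does the number of partners allowed in a round affect the cost of finding it?

The closest work is that of Yilmaz, Kulkarni and Topcu \cite{YKT}, who introduced the model studied here. Players have partially ordered preferences over temporal goals, summarized by the ranks of \cite{KFT}. In each round a leader announces a coalition and its joint action, and each member must be assured an outcome no worse than it can secure alone. The main result of \cite{YKT} (Theorem~2 and the complexity bound after it) states that a polynomial-time backward search yields an admissible leader strategy when coalitions have at most two players. However, the search fixes one vector of continuation values at each state and tests acceptance against that vector. It can therefore discard proposals that become acceptable under a different continuation.

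Other work on temporary coalitions is logical in nature. Guelev \cite{Guelev} expresses solution concepts for them in a decidable extension of quantified CTL$^*$. Rational synthesis \cite{KPV,COT} assumes that the other players form an equilibrium and does not select coalitions. In pawn games \cite{AGG} control changes hands during play, but the pawns have no goals of their own. Planning with participation constraints \cite{ZCC} keeps an agent willing to continue, but the planner selects every action. None of these results determines the complexity of choosing coalitions and actions together in the model of \cite{YKT}.

There are two difficulties. Obligations to different followers can conflict, so no single continuation from a state serves every history. Moreover, a follower outside the coalition may act against its own interest, which releases the leader from what it owes that follower. Obligations can thus be both created and erased.

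Our contributions are as follows. Throughout, the leader commits to its strategy and, as in the definition of dominance in \cite{YKT}, guarantees hold against arbitrary actions of non-members. Running times refer to the explicit product game $H$, with $N$ players and $R$ follower ranks.

\begin{itemize}
\item \textbf{Unrestricted coalitions.} If the leader may recruit all followers who have a choice at the current state, then a memoryless strategy is optimal and can be computed in polynomial time (Theorem~\ref{thm:poly}). This covers coalitions of unbounded size. It also covers pairs in all two-player games and all turn-based games.

\item \textbf{Restricted coalitions.} For every efficiently testable family of coalitions that is closed under removing followers, we compute an optimal leader strategy and optimal replies in time $R^{2(N-1)}|H|^{O(1)}$ (Theorem~\ref{thm:general}). Optimality implies admissibility among all strategies that the followers accept.

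\item \textbf{Unconditional lower bounds.} For large $N$ and every size bound $2\le c\le N-1$, admissible synthesis needs time $|H|^{\Omega(N)}$. For every fixed $c\geq 2$, the associated decision problem is EXPTIME-complete. If action sets do not depend on the state, the complexity for fixed $c\ge2$ is $|H|^{\Theta(\log |H|)}$ (Theorems~\ref{thm:general} and~\ref{thm:lower}).
\end{itemize}

Several ingredients are borrowed. Theorem~\ref{thm:poly} parallels the folklore description of Nash equilibrium outcomes by adversarial values; see \cite{BBGT,Brice}. Using a promised payoff as a state variable comes from contract theory \cite{SS}. Auxiliary games in which one side names a joint action and the other picks the successor appear in \cite{BBMU,COT}. The lower bounds use the alternating simulation of \cite{CKS} and apply the time hierarchy theorem as was done for pebble games in \cite{AIK}. The new step there is to show that a size bound turns followers into rewritable registers.

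\section{Preliminaries}

\textbf{Notation.} The players are $P_1,\dots,P_N$ with $N\ge2$. The \emph{leader} is $P_1$, and $F=\{2,\dots,N\}$ indexes the \emph{followers}. We write $[N]=\{1,\dots,N\}$. Logarithms are in base two, vectors are compared coordinatewise, and running times refer to a logarithmic-cost random access machine. All strategies are deterministic.

\subsection{Product Games}

In \cite{YKT}, each player has a preorder on a common set $\Phi$ of co-safe temporal formulas, and the game graph is composed with an automaton that tracks these formulas. Complexity is measured in the resulting product, which we take as the input.

\begin{definition}
A \emph{product game} $H$ consists of a finite set $V$ of states, an initial state $v_0$, finite nonempty action sets $A_i(v)$, a successor $\Delta(v,a)$ for each $a\in A(v)=\prod_iA_i(v)$, a partition $\XX$ of $V$ into \emph{outcomes}, and a preorder $\succeq_i$ on $\XX$ for each player. Every cycle of the game graph lies within one outcome. The size $|H|$ is the length of an encoding that lists $\Delta$ and the preorders as tables.
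\end{definition}

An outcome collects the states at which a given subset of $\Phi$ has been satisfied. That subset can only grow, which gives the condition on cycles. A \emph{play} is an infinite path and a \emph{history} is a finite nonempty path. Every play eventually stays in one block of $\XX$, called its outcome. A player is \emph{active} at $v$ if it has at least two actions there.

\subsection{Ranks and Values}

Following \cite{KFT}, the maximal outcomes for $\succeq_i$ have rank $0$, the maximal ones among the rest have rank $1$, and so on. Equivalent outcomes have equal rank, and $X\succ_iX'$ implies $\Rank_i(X)<\Rank_i(X')$. States and plays inherit the rank of their outcome. Let $\top=R-1$ be the largest rank that any follower assigns to an outcome.

A play has rank at most $r$ if and only if it visits states of rank at most $r$ infinitely often. If ranks never increase along transitions, this is the reachability condition used in \cite{YKT}. All our examples and hard instances have this monotonicity, and our algorithms do not need it.

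We use the standard solution of B\"uchi games \cite{GTW}. Consider a turn-based game with $n$ positions and $m$ edges in which Eve, playing against Adam, must visit each of $k$ sets infinitely often. With $O(k^2nm)$ operations one can compute her winning region and a strategy that wins from all of it, stays inside it, and uses only a counter modulo $k$ as memory.

The \emph{value} $\Val_i(v)$ is the least rank that $P_i$ can ensure from $v$ against arbitrary actions of all other players, including the leader \cite[Section~4.2]{YKT}.

\begin{lemma}\label{lem:value}
One can compute in polynomial time $\Val_i$ and a memoryless strategy $\mu_i$ of $P_i$ that ensures rank at most $\Val_i(v)$ from every state $v$. The value $\Val_i$ does not increase along any step consistent with $\mu_i$.
\end{lemma}

Proofs that are not given in the main text are in Appendix~\ref{app}.

\section{Problem Formulation}

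A \emph{coalition family} $\CC$ is a nonempty collection of subsets of $[N]$, each containing $1$, that is closed under removing followers. We assume that membership can be tested in polynomial time. Let $\CC_c$ be the family of all such sets with at most $c$ players. Assumption~1 of \cite{YKT} is the case $\CC_2$.

A \emph{proposal} at $v$ is a pair $m=(C,a_C)$, where $C\in\CC$ and $a_C$ assigns an action to each member of $C$. We require the followers in $C$ to be active at $v$. This loses nothing, since recruiting an inactive follower has no effect on the play. Define
\[
\Post(v,m)=\{\Delta(v,b): b_C=a_C\},\qquad
\Post(v,m,a_i)=\{\Delta(v,b): b_C=a_C,\ b_i=a_i\}.
\]

A \emph{leader strategy} $\sigma$ maps each history $h$ to a proposal at its last state $\last(h)$. The \emph{$\sigma$-histories} and \emph{$\sigma$-plays} start at $v_0$ and continue each proper prefix $h$ with a state of $\Post(\last(h),\sigma(h))$. Let $\Out(\sigma)$ be the set of outcomes of $\sigma$-plays, and let $\MaxRank_1(\sigma)$ be their largest rank for the leader.

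A \emph{reply} $\tau_i$ of follower $P_i$ maps each $\sigma$-history to an action, which must be the prescribed one whenever $P_i$ is recruited. A step from $h$ to $hv'$ \emph{follows} $\tau_i$ if $v'\in\Post(\last(h),\sigma(h),\tau_i(h))$. The \emph{guarantee} of $P_i$ at a $\sigma$-history $h$ is
\[
G_i^\sigma(h)=\min_{\tau_i}\ \max\{\Rank_i(\rho): \rho\text{ extends }h\text{ and follows }\tau_i\text{ after }h\}.
\]
A reply is \emph{optimal} if it attains this minimum at every $\sigma$-history.

\begin{definition}\label{def:rational}
A leader strategy $\sigma$ is \emph{rational} if $G_i^\sigma(h)\le\Val_i(\last(h))$ for every $\sigma$-history $h$ and every follower $P_i$ recruited by $\sigma(h)$.
\end{definition}

This formalizes the acceptance rule of \cite[Section~3]{YKT}: a member must have a strategy that assures it as much as opting out does. Definition~10 of that paper has the same inequality, with $G_i^\sigma$ replaced by an array $\mathsf{CoalV}$ that its algorithm computes. Definition~\ref{def:rational} does not refer to any algorithm, and Section~\ref{sec:example} shows that the difference matters. A strategy that never recruits is rational, so rational strategies always exist.

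As in \cite{YKT}, a set $O'$ of outcomes \emph{strictly dominates} a set $O$ for a player if every minimal element of $O'$ is strictly preferred to some minimal element of $O$. Write $\upset O$ for the set of outcomes that the leader weakly prefers to some element of $O$, and let $\downset X=\{X':X\succeq_1X'\}$.

\begin{definition}
A rational strategy $\sigma$ is \emph{admissible} if there is no rational $\sigma'$ such that $\Out(\sigma')$ strictly dominates $\Out(\sigma)$ for the leader. It is \emph{optimal} if no rational $\sigma'$ satisfies
\[
\MaxRank_1(\sigma')<\MaxRank_1(\sigma)\qquad\text{or}\qquad \upset\Out(\sigma')\subsetneq\upset\Out(\sigma).
\]
\end{definition}

An element of largest rank in $O'$ is minimal in $O'$. Hence strict domination lowers the largest rank, as observed in \cite[Proposition~1]{YKT}. It follows that optimal strategies are admissible and that no reply strictly dominates an optimal reply. The second condition for optimality uses information that ranks discard. For example, it rules out a strategy with exactly two possible, incomparable outcomes when one of them can be enforced.

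\begin{problem}
Given $H$ and $\CC$, compute an optimal leader strategy and an optimal reply for every follower.
\end{problem}

\section{Main Results}

We first show that a rational strategy protects every follower, whether or not it is recruited. This leads to the polynomial algorithm. We then treat arbitrary coalition families and prove that the added cost is necessary.

\subsection{Guarantees of the Followers}

\begin{lemma}\label{lem:reply}
For every leader strategy $\sigma$, every follower $P_i$ has an optimal reply $\tau_i$. The guarantee $G_i^\sigma$ does not increase along any step that follows $\tau_i$.
\end{lemma}

\begin{proposition}\label{prop:all}
If $\sigma$ is rational, then $G_i^\sigma(h)\le\Val_i(\last(h))$ for every $\sigma$-history $h$ and every $i\in F$.
\end{proposition}

\begin{proof}
From $h$, let $P_i$ play $\mu_i$ until it is first recruited, and an optimal reply from then on. Consider a resulting play. If $P_i$ is never recruited, the play is consistent with $\mu_i$ after $h$, so its rank is at most $\Val_i(\last(h))$. If $P_i$ is first recruited at $h'$, the rank is at most
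\[
G_i^\sigma(h')\le\Val_i(\last(h'))\le\Val_i(\last(h)),
\]
by rationality and Lemma~\ref{lem:value}.
\end{proof}

\subsection{Synthesis with Unrestricted Coalitions}

For an outcome $X$, let
\[
V_X=\{v\in V:\Rank_i(X)\le\Val_i(v)\text{ for all }i\in F\}.
\]
Call $X$ \emph{acceptable} if some play from $v_0$ lies entirely in $V_X$ and has outcome $X$. Equivalently, the subgraph induced by $V_X$ contains a path from $v_0$ to a cycle inside $X$. Algorithm~\ref{alg:poly} selects a best acceptable outcome.

\begin{algorithm}[ht]
\caption{Synthesis when all active followers can be recruited}\label{alg:poly}
\begin{algorithmic}[1]
\STATE Compute $\Val_i$ for all $i\in F$, and find the acceptable outcomes by graph search.
\STATE Choose an acceptable outcome $X$ with least $\Rank_1(X)$.
\STATE Inside $V_X$, choose a reachable simple cycle in $X$ and a shortest path to it from $v_0$.
\RETURN the strategy that recruits all active followers and moves along this path and cycle.
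\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Suppose that, at every state, the leader and all active followers form a coalition in $\CC$. Then Algorithm~\ref{alg:poly} returns a memoryless optimal strategy $\sigma$ in time $|H|^{O(1)}$. Moreover, $\MaxRank_1(\sigma)\le\MaxRank_1(\sigma')$ for every strategy $\sigma'$ that is rational under any coalition family.
\end{theorem}

\begin{proof}
Let $\sigma'$ be rational under any family, and let $\rho$ be the play obtained when all followers use optimal replies to $\sigma'$. For every prefix $h$ of $\rho$ and every $i\in F$, Proposition~\ref{prop:all} gives
\[
\Rank_i(\rho)\le G_i^{\sigma'}(h)\le\Val_i(\last(h)).
\]
Thus $\Out(\sigma')$ contains an acceptable outcome $X'$, namely that of $\rho$. In particular, acceptable outcomes exist.

The path and cycle chosen in line~3 assign one successor to each of their states, so $\sigma$ is memoryless. There is exactly one $\sigma$-play, and it has outcome $X$. Hence $G_i^\sigma(h)=\Rank_i(X)$ at every $\sigma$-history. Since the play stays in $V_X$, the strategy is rational. Each follower has only one reply, which is therefore optimal.

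By the choice of $X$, we have $\MaxRank_1(\sigma)=\Rank_1(X)\le\Rank_1(X')\le\MaxRank_1(\sigma')$. Now suppose that $\upset\Out(\sigma')\subseteq\upset\{X\}$. Then $X'\succeq_1X$, and the preference is not strict because $\Rank_1(X)\le\Rank_1(X')$. So $X\in\upset\Out(\sigma')$ and the two sets are equal. This proves optimality. The running time is that of Lemma~\ref{lem:value} for each follower, plus $O(|\XX|)$ graph searches.
\end{proof}

For $\CC_c$, the hypothesis says that at most $c-1$ followers are active at each state. It always holds for $\CC_N$.

\subsection{Synthesis with Restricted Coalitions}

When some active follower must be left out, the play branches and the leader has to remember what it owes. We record this in a \emph{promise vector} $p\in\{0,\dots,\top\}^F$. The entry $p_i$ is a rank that $P_i$ must remain able to ensure, so $p_i=\top$ imposes nothing.

\begin{definition}
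For $Y\subseteq\XX$, the \emph{promise game} $\PG(Y)$ starts at $(v_0,(\top,\dots,\top))$. At a position $(v,p)$, Eve chooses a coalition $C$ and a full joint action $a\in A(v)$ such that $m=(C,a_C)$ is a proposal. Adam chooses $v'\in\Post(v,m)$. The next position is $(v',p')$, where
\[
p_i'=\begin{cases}
\min\{p_i,\Val_i(v)\}&\text{if }i\in C,\\
p_i&\text{if }i\notin C\text{ and }v'\in\Post(v,m,a_i),\\
\top&\text{otherwise.}
\end{cases}
\]
Eve wins if the current state lies in an outcome of $Y$ infinitely often and, for each $i\in F$, the inequality $\Rank_i(v)\le p_i$ holds infinitely often.
\end{definition}

For a non-member, $a_i$ is the action by which it can collect its promise. If the next state shows that it did something else, the promise is \emph{released}. This is the third case.

\begin{proposition}\label{prop:promise}
Eve wins $\PG(Y)$ if and only if some rational strategy $\sigma$ has $\Out(\sigma)\subseteq Y$. In both directions, the two strategies make the same proposals after the same sequences of states.
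\end{proposition}

\begin{proof}
$(\Rightarrow)$ Fix a winning strategy of Eve. A sequence of states consistent with it determines all promise vectors and her next choice $(C,a)$. Set $\sigma(h)=(C,a_C)$ and $\tau_i(h)=a_i$. Every $\sigma$-play corresponds to a play won by Eve, so $\Out(\sigma)\subseteq Y$.

Suppose that $P_i$ is recruited at $h$ and that $\rho$ follows $\tau_i$ after $h$. One step after $h$ we have $p_i\le\Val_i(\last(h))$. No later step releases $p_i$, so this bound persists. Since $\Rank_i(v)\le p_i$ infinitely often, we get $\Rank_i(\rho)\le\Val_i(\last(h))$. Thus $\sigma$ is rational.

$(\Leftarrow)$ Take optimal replies $\tau_i$ to $\sigma$. At $h$, Eve plays $\sigma(h)$ and completes the joint action with the actions $\tau_i(h)$. We claim that $G_i^\sigma(h)\le p_i$ always holds. This is clear initially and after a release. Every other step follows $\tau_i$, so it does not increase $G_i^\sigma$. If $P_i$ is recruited in that step, rationality also gives $G_i^\sigma(h)\le\Val_i(v)$. The claim follows by induction.

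Every resulting play $\rho$ is a $\sigma$-play, so its outcome is in $Y$. Fix $i\in F$. If $p_i$ is released infinitely often, then $\Rank_i(v)\le\top=p_i$ infinitely often. Otherwise $\rho$ eventually follows $\tau_i$, and all sufficiently long prefixes $h$ satisfy
\[
\Rank_i(\last(h))=\Rank_i(\rho)\le G_i^\sigma(h)\le p_i.
\]
Hence Eve wins.
\end{proof}

\begin{algorithm}[ht]
\caption{Synthesis for an arbitrary coalition family}\label{alg:general}
\begin{algorithmic}[1]
\STATE Compute $\Val_i$ for all $i\in F$, and set $Y\gets\XX$.
\FOR{$X\in\XX$ in order of non-increasing $\Rank_1$}
\IF{Eve wins $\PG(Y\setminus\downset X)$}
\STATE $Y\gets Y\setminus\downset X$
\ENDIF
\ENDFOR
\STATE Obtain $\sigma$ from a finite-memory winning strategy of Eve in $\PG(Y)$.
\RETURN $\sigma$ and an optimal reply to $\sigma$ for each follower.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
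For every product game and every coalition family, Algorithm~\ref{alg:general} returns an optimal, hence admissible, leader strategy and optimal replies in time $R^{2(N-1)}|H|^{O(1)}$. The leader strategy has at most $NR^{N-1}$ memory states.
\end{theorem}

\begin{proof}
Eve wins $\PG(\XX)$ because a rational strategy exists. The loop keeps $\PG(Y)$ winning for Eve and keeps $Y$ upward closed. By Proposition~\ref{prop:promise}, $\sigma$ is rational and $\upset\Out(\sigma)\subseteq Y$.

Let $\sigma'$ be any rational strategy, and put $l=\MaxRank_1(\sigma')$. The outcomes $X$ of rank greater than $l$ are processed first, and for each of them $\downset X$ is disjoint from $\Out(\sigma')$. So all these tests succeed, and $\MaxRank_1(\sigma)\le l$.

Suppose next that $\upset\Out(\sigma')\subsetneq\upset\Out(\sigma)$, and choose $X$ in the difference. Then $X$ belongs to the final set $Y$, and $\downset X$ is disjoint from $\Out(\sigma')$. When $X$ was processed, the current set contained the final one and hence contained $\Out(\sigma')$. The test therefore succeeded and removed $X$, a contradiction. Thus $\sigma$ is optimal.

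If $k$ followers are active at $v$, then $2^k\le|A(v)|$, so Eve has at most $|A(v)|^2$ moves at $(v,p)$. The promise game thus has $R^{N-1}|H|^{O(1)}$ positions and edges, and it has $N$ B\"uchi sets. We solve at most $|\XX|+1$ such games, which takes the stated time. The memory of $\sigma$ consists of $p$ and a counter modulo $N$.

Finally, consider the product of $V$ with this memory. With $\sigma$ fixed, $P_i$ faces a game on this product in which it picks a permitted action and an opponent picks a compatible successor. The values of that game are the guarantees $G_i^\sigma$. The proof of Lemma~\ref{lem:value} yields an optimal reply from $R$ B\"uchi games, each of size $R^{N-1}|H|^{O(1)}$.
\end{proof}

\textbf{Complexity.} Since $R\le|H|$, the running time is $|H|^{2N+O(1)}$, which is polynomial for each fixed $N$. Suppose now that action sets do not depend on the state. Followers with one action are never recruited and can be left out of $p$. The number $k$ of remaining followers satisfies $2^k\le|H|$, so the running time is $|H|^{2\log R+O(1)}$. This is always $|H|^{O(\log|H|)}$. As $R\le2^{|\Phi|}$, it is polynomial for a fixed number of goals and any number of players.

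\subsection{Lower Bounds}

The lower bounds concern \emph{first-move synthesis}, the task of returning the proposal $\sigma(v_0)$ of some admissible strategy $\sigma$. They therefore do not depend on the size of the output. We reduce from the following auxiliary game.

\begin{definition}
A \emph{register game} has registers $x_i\in\{0,\dots,\top\}$, initially equal to $\top$, a finite set of locations, and an initial location $\ell_0$. Each location has one of four types.
\begin{itemize}
\item $\mathsf{or}(\ell_1,\ell_2)$: Eve chooses the next location.
\item $\mathsf{and}(\ell_1,\ell_2)$: Adam chooses the next location.
\item $\mathsf{set}(i,r,\ell')$: register $x_i$ becomes $r$, and play moves to $\ell'$.
\item $\mathsf{test}(i,r)$: play ends, and Eve wins if and only if $x_i\ge r$.
\end{itemize}
Eve loses every infinite play.
\end{definition}

\begin{lemma}\label{lem:gadgets}
Let $R\ge2$ and $2\le c\le N-1$. From a register game with $L$ locations and registers $x_2,\dots,x_{N-1}$, one can construct in time $2^c(LNR)^{O(1)}$ an $N$-player product game with $O(LN+R)$ states and the following properties under $\CC_c$.
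\begin{enumerate}
\item All followers have the same total preorder, with $R$ ranks. At most $c$ followers are active at each state.
\item Eve wins the register game if and only if some rational strategy has $\MaxRank_1=0$.
\item Every admissible strategy begins by moving to a designated sink $\safe$ if Eve loses, and none does so if she wins.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Outcomes.} The sinks are $\safe$ and $\win_r,\lose_r$ for $0\le r\le\top$. No player is active at a sink. Each sink is an outcome, and all other states form one outcome $\bot$. The preorders are total, with the following ranks.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$\win_r$&$\lose_r$&$\safe$&$\bot$\\
\midrule
leader&$0$&$2$&$1$&$2$\\
each follower&$r$&$r$&$\top$&$\top$\\
\bottomrule
\end{tabular}
\end{center}
These preferences arise from one reachability goal per sink and the least preferred goal $\mathsf{true}$.

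\emph{States.} There are three kinds of non-sink states.
\begin{itemize}
\item At $\Pick(u,u')$, only the leader is active. It moves to $u$, $u'$ or $\lose_\top$.
\item At $\Fork_i(u,u')$, the active players are the leader, $P_i$, and $c-1$ other followers called \emph{guards}. These exist because $c\le N-1$. The leader and each guard either pass or veto. Any veto leads to $\lose_\top$. If all pass, the action of $P_i$ selects $u$ or $u'$.
\item At $\Toll_{i,r}(u)$, where $u$ is a $\Pick$ or $\Fork$ state, only $P_i$ is active. It moves to $u$ or $\lose_r$.
\end{itemize}
The leader can force $\lose_\top$ at $\Pick$ and $\Fork$ states, so every follower has value $\top$ there. Consequently $\Val_i(\Toll_{i,r}(u))=r$.

Write $\Free_i(u)=\Fork_i(\win_0,u)$. Each location $\ell$ is represented by a state $[\ell]$:
\begin{align*}
\mathsf{or}(\ell_1,\ell_2)&\ \mapsto\ \Pick([\ell_1],[\ell_2]),\\
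\mathsf{and}(\ell_1,\ell_2)&\ \mapsto\ \Fork_N([\ell_1],[\ell_2]),\\
\mathsf{set}(i,r,\ell')&\ \mapsto\ \Free_i(\Toll_{i,r}([\ell'])).
\end{align*}
A location $\mathsf{test}(i,r)$ is represented by a chain of states $\Free_j$, one for each $j\in F\setminus\{i\}$, that ends in $\win_r$. The initial state is $\Pick(\safe,[\ell_0])$. The size bounds and property~1 are immediate.

\emph{Promises.} Let $Y$ consist of the outcomes $\win_r$, and consider $\PG(Y)$. At a sink the promise vector is constant. Eve wins there exactly when the sink is some $\win_r$ with $r\le p_j$ for all $j\in F$. In particular she always wins at $\win_0$, and she must never allow a move to a $\lose$ sink. This leaves her the following options.
\begin{itemize}
\item At $\Pick(u,u')$ she chooses $u$ or $u'$, and $p$ is unchanged.
\item At $\Toll_{i,r}(u)$ she must recruit $P_i$ and move to $u$. The entry $p_i$ becomes $\min\{p_i,r\}$, and the others are unchanged.
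\item At $\Fork_i(u,u')$ she must recruit all guards and have every member pass. The coalition is then full, so Adam chooses between $u$ and $u'$. The guards have value $\top$, so only $p_i$ can change. It is released exactly when Adam's choice differs from the successor selected by $a_i$.
\end{itemize}
Player $P_N$ has no toll, so $p_N=\top$ throughout and $\Fork_N$ states leave $p$ unchanged. At $\Free_i(u)$, Eve may let $a_i$ select $\win_0$. Adam then either moves to $\win_0$ or releases $p_i$.

\emph{Property 2.} Suppose that Eve wins the register game. In $\PG(Y)$ she moves to $[\ell_0]$, copies her choices, and treats every $\Free$ state as just described. Unless Adam leaves for $\win_0$, we have $p_i=x_i$ for all registers at every state $[\ell]$. The play reaches a location $\mathsf{test}(i,r)$ with $x_i\ge r$, whose chain releases all other promises. So Eve wins $\PG(Y)$.

Conversely, suppose that Eve wins $\PG(Y)$. She copies her choices at $\Pick$ states to the register game, simulating an Adam who always continues from $\Free_i(u)$ to $u$. By induction, $p_i\le x_i$ for all registers at every state $[\ell]$. The simulated play reaches a $\win$ sink, so it passes through some $\mathsf{test}(i,r)$. That chain leaves $p_i$ unchanged, and hence $r\le p_i\le x_i$. So Eve wins the register game. Proposition~\ref{prop:promise} now gives property~2.

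\emph{Property 3.} Moving to $\safe$ is rational and has rank $1$. If Eve wins, it is strictly dominated by a rational strategy of rank $0$. If she loses, every rational strategy with a different first move has an outcome of rank $2$, because $\safe$ cannot be reached later. Such a strategy is strictly dominated by moving to $\safe$.
\end{proof}

In the next lemma, Turing machines are deterministic, have a single one-way infinite tape, and halt on a blank first cell. Requiring this way of halting costs a constant factor in time.

\begin{lemma}\label{lem:machine}
Fix a Turing machine $M$. Let $R\ge2$, and suppose that $M$ halts on an input $w$ of length $n\ge1$ within $R^d-n-4$ steps. Then one can construct a register game with $4d$ registers and $O(dRn)$ locations that Eve wins if and only if $M$ accepts $w$. The construction takes time polynomial in $dRn$, with a degree that does not depend on $M$.
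\end{lemma}

\begin{theorem}\label{thm:lower}
The following hold even when all followers have the same total preorder.
\begin{enumerate}
\item[(a)] For each fixed $c\ge2$, deciding whether some rational strategy under $\CC_c$ has $\MaxRank_1$ at most a given number is EXPTIME-complete, and first-move synthesis has no polynomial-time algorithm. Both claims hold for $R=2$ and at most $c$ active followers per state.
\item[(b)] There are absolute constants $\gamma>0$ and $N_0$ such that, for all fixed $N\ge N_0$ and $2\le c\le N-1$, first-move synthesis for $N$-player games under $\CC_c$ cannot be done in time $O(|H|^{\gamma N})$.
\item[(c)] For each fixed $c\ge2$, first-move synthesis under $\CC_c$ cannot be done in time $|H|^{o(\log|H|)}$ on games whose action sets do not depend on the state.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we compose Lemmas~\ref{lem:machine} and~\ref{lem:gadgets}, leaving any surplus registers unused. By property~3, first-move synthesis on the resulting game decides whether $M$ accepts $w$. Finitely many short inputs can be ignored.

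(a) Membership follows from Theorem~\ref{thm:general}. For an exponential-time machine, take $R=2$, a sufficiently large polynomial $d=d(n)$, and $N=\max\{4d+2,c+1\}$. The reduction takes polynomial time, so property~2 gives hardness. The second claim follows from $\mathrm{P}\ne\mathrm{EXPTIME}$.

(b) Let $d=\lfloor(N-2)/4\rfloor$ and $R=2n$. The time hierarchy theorem \cite{HS} and the polynomial equivalence of machine models give an absolute constant $\beta>0$ with the following property. For every large $d$, some language is decided by a one-tape machine in $O(n^{d-1})$ steps, but by no random access machine in time $O(n^{\beta d})$. Since $N$, $c$ and $d$ are fixed, the reduction from this language takes time $O(n^b)$ for an absolute constant $b$. A synthesis algorithm with running time $O(|H|^e)$, where $e\ge1$, would decide the language in time $O(n^{be})$. Hence $e>\beta d/b$, and $\gamma=\beta/(5b)$ works for all large $N$.

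(c) Let $d=\lceil\log n\rceil$, $R=2n$ and $N=4d+2$. By duplicating actions, give the leader three actions and every follower two actions at every state. Values do not change. A follower that becomes active only through duplication has no effect on the successor, so removing it from a coalition preserves all plays and guarantees. Properties~2 and~3 therefore still hold. Since $2^N=O(n^4)$, the reduction takes polynomial time. As $R^d\ge n^{1+\log n}$, it applies to every machine running in time $O(n^{\log n})$. By the hierarchy theorem, the language of some such machine cannot be decided in time $n^{o(\log n)}$.
\end{proof}

Parts (b) and (c) match Theorem~\ref{thm:general} up to a constant factor in the exponent. Part (a) shows that the hypothesis of Theorem~\ref{thm:poly} is sharp. Under $\CC_c$, the problem is polynomial with $c-1$ active followers per state and EXPTIME-complete with $c$.

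Finally, the memory used in Theorem~\ref{thm:general} is necessary up to a factor of $N^2R^2$. Restricting the leader to memoryless strategies, as in the notation of \cite[Section~3]{YKT}, does not make the problem easy either.

\begin{proposition}\label{prop:memory}
\leavevmode
\begin{enumerate}
\item[(a)] For $R\ge2$ and $2\le c\le N-1$, there is a game with $(NR)^{O(1)}$ states in which every admissible strategy under $\CC_c$ needs at least $R^{N-3}/N$ memory states.
\item[(b)] For $N=3$, $R=2$ and $\CC_2$, it is NP-hard to compute a memoryless rational strategy that no memoryless rational strategy strictly dominates.
\end{enumerate}
\end{proposition}

\section{Example}\label{sec:example}

We compare Algorithm~\ref{alg:poly} with the backward search of \cite[Algorithm~2]{YKT} on a two-player turn-based game. At the initial state $s$, the leader moves to $t_3$ or $v$. At $v$, the follower moves to $t_0$ or $u$. At $u$, the leader moves to $t_1$ or $w$. The only successor of $w$ is $t_2$. The states $t_0,\dots,t_3$ are sinks, and both preorders are total.
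\begin{center}
\begin{tabular}{lcccccccc}
\toprule
&$s$&$v$&$u$&$w$&$t_0$&$t_1$&$t_2$&$t_3$\\
\midrule
$\Rank_1$&2&2&2&2&2&0&0&1\\
$\Rank_2$&1&1&1&1&0&1&0&1\\
$\Val_2$&1&0&1&0&0&1&0&1\\
\bottomrule
\end{tabular}
\end{center}

For target rank $0$, the backward search starts from $\{t_1,t_2\}$ and adds $u$ and $w$ in its first iteration. At that point the only move from $u$ into the target leads to $t_1$, so it records $\mathsf{CoalV}_2(u)=1$. This entry is never revised. The coalition at $v$ is then discarded because $\Val_2(v)=0<1$, and the search fails. For target rank $1$, it succeeds with the move from $s$ to $t_3$.

Algorithm~\ref{alg:poly} finds that $t_2$ is acceptable. Its strategy follows the path $s,v,u,w,t_2$ and recruits the follower at $v$. This strategy is memoryless, and both players strictly prefer $t_2$ to $t_3$. Thus the admissibility asserted in \cite[Theorem~2]{YKT} does not hold against all strategies that meet the acceptance rule of Definition~\ref{def:rational}. By Theorem~\ref{thm:poly}, it can be achieved in polynomial time for two players. By Theorem~\ref{thm:lower}, no polynomial-time algorithm achieves it for pairs and arbitrarily many players.

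\section{Conclusion}

We synthesized optimal dynamic coalition strategies for a committing leader under any bound on coalition size. When every active follower can be recruited, one path and one cycle suffice, and they can be found in polynomial time. Once a single active follower may have to stay outside, promises can be written, erased and tested, and the exponent must grow linearly with the number of players. We have not determined the best constant in this exponent. Two further directions are stochastic transitions and a variant in which guarantees may rely on non-members choosing optimal replies, to which our lower bounds do not directly apply.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof (Lemma~\ref{lem:value})]
For each rank $r$, consider the B\"uchi game in which $P_i$ picks an action, an opponent picks a compatible successor, and the target is $\{v:\Rank_i(v)\le r\}$. Let $W_r$ be the winning region, and let $\mu^r$ be a memoryless winning strategy that stays in $W_r$. Then $\Val_i(v)=\min\{r:v\in W_r\}$.

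Set $\mu_i(v)=\mu^{\Val_i(v)}(v)$. Since $\mu^r$ stays in $W_r$, the value does not increase under $\mu_i$. Along a play from $v$ consistent with $\mu_i$, it is eventually equal to some $r\le\Val_i(v)$. From then on the play is consistent with $\mu^r$, so its rank is at most $r$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{lem:reply})]
Write $G=G_i^\sigma$. For each $\sigma$-history $h$, fix a reply $\tau^h$ that attains $G(h)$ at $h$. We assign to each $\sigma$-history $h$ a prefix $\alpha(h)$, starting with $\alpha(v_0)=v_0$. If the step from $h$ to $hv'$ follows $\tau^{\alpha(h)}$ and $G(hv')=G(h)$, let $\alpha(hv')=\alpha(h)$. Otherwise let $\alpha(hv')=hv'$. Define $\tau_i(h)=\tau^{\alpha(h)}(h)$.

By induction, $h$ follows $\tau^{\alpha(h)}$ after $\alpha(h)$, and $G(h)=G(\alpha(h))$. If the step to $hv'$ follows $\tau_i$, continuing with $\tau^{\alpha(h)}$ therefore shows that $G(hv')\le G(h)$.

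Let $\rho$ follow $\tau_i$ after $h$. Along $\rho$, the guarantee is non-increasing after $h$ and so is eventually constant. Hence $\alpha$ is eventually equal to a fixed history $g$, with $G(g)\le G(h)$. The play follows $\tau^g$ after $g$, so $\Rank_i(\rho)\le G(g)\le G(h)$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{lem:machine})]
\emph{Exact digits.} Store a digit $y\in\{0,\dots,\top\}$ in two registers as $(x_i,x_{i'})=(y,\top-y)$. Writing a digit takes two $\mathsf{set}$ locations. To read it, Eve names a value $y'$ through a tree of $\mathsf{or}$ locations. Adam then either continues with $y'$, calls $\mathsf{test}(i,y')$, or calls $\mathsf{test}(i',\top-y')$. Eve wins both tests if and only if $y'=y$. So she must report the true digit, and doing so is safe. A read uses $O(R)$ locations. An immediate win for Eve is a location $\mathsf{test}(i,0)$, and an immediate loss is a self-loop.

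\emph{Counters.} Let $T=R^d$. We keep two numbers $t,j\in\{0,\dots,T-1\}$ in $d$ digits each. One scan of the digits, with a carry or a flag held in the location, increments or decrements a counter or compares it with $0$ or $T-1$. A scan from the most significant digit computes $\min\{j,n+1\}$, with the capped partial value held in the location. Each routine uses $O(dRn)$ locations.

\emph{Simulation.} We use the tableau game of \cite{CKS}. Let $z(t,j)$ be the content of cell $j$ at time $t$, including the control state if the head is there. Columns $0$ and $T-1$ hold end markers, and the halting configuration repeats. There is a fixed function $f$ such that
\[
z(t,j)=f\bigl(z(t-1,j-1),\,z(t-1,j),\,z(t-1,j+1)\bigr)
\]
for $t>0$ and $0<j<T-1$. The machine accepts if and only if $z(T-1,1)$ is a designated symbol $z_{\mathrm{acc}}$.

Eve defends a claim ``$z(t,j)=\zeta$'', where $\zeta$ is held in the location. The game first sets $(t,j,\zeta)=(T-1,1,z_{\mathrm{acc}})$. If $t=0$ or $j\in\{0,T-1\}$, the routines above determine the true entry, and Eve wins exactly when it is $\zeta$. Otherwise she names a triple with $f(\zeta_{-1},\zeta_0,\zeta_1)=\zeta$, and she loses if there is none. Adam picks $e\in\{-1,0,1\}$, and the claim becomes ``$z(t-1,j+e)=\zeta_e$''.

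If a claim is true, Eve can name three true entries. If it is false, every permitted triple contains a false entry. By induction on $t$, she wins exactly from true claims. The number of copies of each routine depends only on $M$, which gives the bounds on size and time.
\end{proof}

\begin{proof}[Proof (Proposition~\ref{prop:memory})]
(a) The coordinate sum on $\{0,\dots,\top\}^{N-2}$ takes at most $NR$ values. So for some $S$, the set $Z$ of vectors with sum $S$ has at least $R^{N-3}/N$ elements. Consider the following register game. Adam writes a vector $x\in Z$ into the registers, one entry at a time, and play then reaches a fixed location $\ell^*$. Eve next names a vector $y\in Z$, one entry at a time. After each entry $y_i$, Adam may call $\mathsf{test}(i,y_i)$. If he never does, Eve wins. Holding the index, the current entry and the partial sum in the location gives $(NR)^{O(1)}$ locations.

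Eve wins by naming $y=x$. Hence every admissible strategy $\sigma$ in the game of Lemma~\ref{lem:gadgets} has $\MaxRank_1(\sigma)=0$. By Proposition~\ref{prop:promise} and the proof of property~2, its choices at $\Pick$ states win the register game.

For $x\in Z$, let $h_x$ be the $\sigma$-history that reaches $[\ell^*]$ after $x$ has been written. Let $y$ be the vector that $\sigma$ names after $h_x$ if no test is called. Every test would have to succeed, so $y\le x$. The sums are equal, so $y=x$. But $y$ is determined by the memory state at $h_x$. These $|Z|$ memory states are therefore distinct.

(b) We reduce from CNF satisfiability, using the states of Lemma~\ref{lem:gadgets} with $N=3$ and $c=R=2$. Replace the $\win$ sinks by two sinks $g_2,g_3$ of rank $0$ for the leader. The sink $g_i$ has rank $0$ for $P_i$ and rank $1$ for the other follower.

For each variable $z$, create $u_z=\Pick(g_2,g_3)$. Represent the literal $z$ by $\Toll_{2,0}(u_z)$ and the literal $\neg z$ by $\Toll_{3,0}(u_z)$. For each clause, a tree of $\Pick$ states leads to its literals. A tree of $\Fork_3$ states with root $u$ leads to the clauses. The initial state is $\Pick(\safe,u)$.

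Consider a memoryless rational strategy with $\MaxRank_1=0$. It must recruit the guard $P_2$ at every fork, so every clause is reached. In each clause it selects a literal and must recruit the owner $P_i$ of that toll. This follower has value $0$ there, so the strategy must move from the corresponding state $u_z$ to $g_i$. Set $z$ true exactly when the strategy moves from $u_z$ to $g_2$. This assignment satisfies every selected literal.

Conversely, a satisfying assignment gives such a strategy. Recruit $P_2$ at the forks, select a true literal in each clause, recruit the owner of its toll, and move from each $u_z$ according to the assignment. The argument for property~3 now shows that an undominated memoryless rational strategy moves to $\safe$ if and only if the formula is unsatisfiable.
\end{proof}

\end{document}
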